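\documentclass[11pt,a4paper]{article}
\usepackage[margin=26mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Tre}{T^{\mathrm{re}}}
\newcommand{\ceil}[1]{\lceil #1\rceil}
\newcommand{\floor}[1]{\lfloor #1\rfloor}

\begin{document}
\title{The Price of Locality:\\Tight Bounds for Radio Multicasting\\among a Fixed Number of Participants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the worst-case deterministic time for a fixed number $k\ge2$ of participants, pairwise at most $d$ hops apart, to exchange their records in a radio network whose topology is known but in which their locations are not. Over graphs of maximum degree at most $\Delta$ and arbitrary size, the answer is $\Theta(d\log^2\Delta)$ for all $d\ge31$ and $\Delta\ge2$. The lower bound uses two participants and allows unbounded packets and spontaneous transmissions. Over graphs with $n>d$ vertices, the answer for reactive protocols, in which nonparticipants are silent until they first receive a packet, is
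\[
 \Theta\bigl(d+(d\log n)^{2/3}+\log n\bigr).
\]
In particular, $O(d+\log^2n)$ slots suffice on every graph, and no reactive protocol guarantees $O(d)+o(\log^2n)$. Both lower bounds extend to randomized protocols with failure probability at most $1/n$. For fixed $k$, these results show exactly how far Xin's known-topology bound $\Delta^2d+1$ can be improved, up to a constant factor.
\end{abstract}

\section{Introduction}
Multipoint-to-multipoint (M2M) multicasting asks $k$ participants in an $n$-vertex radio network to learn one another's records. They lie within $d$ hops of each other, but no vertex is told where the others are. Xin~\cite{Xin} shows that a distance-two coloring with $C$ colors gives completion in $(C-1)d+1$ slots. Known topology therefore gives $\Delta^2d+1$ slots, where $\Delta$ is the maximum degree. The accompanying tightness example concerns the color protocol alone, and the lower bound given there for arbitrary protocols is $d$.

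We ask how much of the factor multiplying $d$ is unavoidable when the group is small. Two records create almost no congestion, and two participants who knew each other's locations would finish in $O(d)$ slots. We show that the search for the partner can nevertheless cost $\Omega(\log^2\Delta)$ slots per hop, over any number of hops.

\subsection{Broadcasting in known topology}
Alon, Bar-Noy, Linial and Peleg~\cite{ABLP} construct radius-two networks in which broadcasting takes $\Omega(\log^2n)$ slots. Their set system is the one external result our lower bounds use. Placing hard layers in series is also a familiar method~\cite{KM}. Neither applies directly to M2M, where each participant has to reach only its partner and the partner is searching too. In a network of small radius, both can simply send to a fixed root.

Broadcasting in $O(D+\log^2n)$ slots, for network diameter $D$, is due to G\k{a}sieniec, Peleg and Xin~\cite{GPX}, with a deterministic construction by Kowalski and Pelc~\cite{KP07}. Our single-source schedule follows~\cite{GPX} in combining ranked trees with the Decay method~\cite{BGI}.

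\subsection{Gossiping and multicasting}
G\k{a}sieniec, Kranakis, Pelc and Xin~\cite{GKPX} solve M2M deterministically in $O(d\log^2n+k\log^3n)$ slots when the topology is known. In the same setting, Chlebus, Kowalski and Radzik~\cite{CKR} obtain $O((d+k+\log^2n)\log k)$ slots with high probability. They also show that $O(d+k)$ slots suffice once the participants are known. The strongest of the conditional cluster bounds in~\cite[Corollary~7.4]{Xin} is $O(d+k\log^2n/\log k)$. It presupposes a local protocol and a cover with constant parameters.

Gossiping on a complete tree takes $\Omega(d\Delta)$ slots~\cite{GPX}, but that example has $\Delta^{\Omega(d)}$ participants. For fixed $k$ and known topology, the strongest earlier lower bound we know is $\Omega(d+\log n)$, which comes from distance and single-hop contention.

\subsection{Covers, girth, and selectors}
Our clusters come from standard ball growing~\cite{AP,LS}, and clusters were already used for M2M in~\cite{GKPX}. Dense graphs of large girth are the usual obstacle to small stretch~\cite{TZ}. We obtain a labeled version by Erd\H{o}s's deletion method~\cite{Erd}. The protocol also uses random selective families~\cite{CMS} and the echo idea of Kowalski and Pelc~\cite{KP05}, in which a listener detects activity by losing a packet it expected.

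\subsection{Contributions and organization}
Table~\ref{tab} lists the results. Sections~\ref{sec:barriers} and~\ref{sec:lower} prove the lower bounds. A participant acting alone must neglect some direction, and our graphs force two nearby participants to neglect the directions leading to each other. Large girth excludes a detour. With spontaneous transmissions, information can also travel by jamming, so the degree bound tracks every change in a vertex's history.

Section~\ref{sec:upper} gives one protocol that matches both lower bounds. Its main step separates interfering broadcasts at constant-factor cost, using a single bit reported from the first layer in which they touch.

\begin{table}[ht]
\centering\small
\caption{Worst-case deterministic completion time for known topology and fixed $k\ge2$ (Theorem~\ref{thm:main}). The upper bounds assert the existence of schedules.}\label{tab}
\begin{tabular}{@{}llll@{}}
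\toprule
Graphs & Protocols & Earlier upper bound & Tight bound\\\midrule
Degree $\le\Delta$; $d\ge31$ & All & $\Delta^2d+1$~\cite{Xin} & $\Theta(d\log^2\Delta)$\\
$n$ vertices; $d<n$ & Reactive & $O(d\log^2n+\log^3n)$~\cite{GKPX} & $\Theta(d+(d\log n)^{2/3}+\log n)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Model and definitions}
We use the model of~\cite{Xin}. The network $G$ is a finite connected undirected graph with identifiers in $[n]=\{1,\ldots,n\}$. We write $N[v]$ for the closed neighborhood of $v$, and $G^r$ for the graph joining distinct vertices at distance at most $r$. Logarithms are binary unless written $\ln$.

Vertices share a clock. In each slot a vertex transmits one packet of arbitrary size or listens. It receives a packet if and only if it listens and exactly one neighbor transmits. There is no collision detection. Each participant starts with a record consisting of its identifier and a payload. The exchange is complete when every participant holds every record.

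The \emph{history} of a vertex consists of its identifier, its initial record if any, and what it received in each slot. A deterministic protocol maps histories to actions, with listening as the default. It may depend arbitrarily on $G$, $d$ and $k$, so it can use any coloring or other advice independent of the participant set. Records can only be copied and combined. Hence a vertex does not hold the record of $s$ if its history also occurs in an execution in which $s$ does not participate.

A protocol is \emph{reactive} if a nonparticipant listens until it first receives a packet. This is the usual model without spontaneous transmissions, and the color protocol of~\cite{Xin} belongs to it. Let $T_k(G,d)$ be the least $T$ for which some deterministic protocol completes within $T$ slots for every set of at most $k$ participants at pairwise distance at most $d$. Define $\Tre_k(G,d)$ likewise for reactive protocols. Both are nondecreasing in $k$, and $T_k\le\Tre_k$. Preprocessing is not charged. Constants in upper bounds may depend on $k$; those in lower bounds are absolute.

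\section{Barriers in graphs of large girth}\label{sec:barriers}
We first reduce the failure of a pair to the behavior of its members in isolation. Fix a deterministic protocol and let all payloads be empty. Write $E_\varnothing$ for its execution with no participant, and $E_s$ for its execution with the single participant $s$. A vertex is \emph{affected in $E_s$ by slot $\tau$} if its histories in $E_s$ and $E_\varnothing$ differ at the end of that slot.

Initially only $s$ is affected. Affected vertices stay affected, and a vertex can become affected only if a neighbor already is. Thus every vertex affected by slot $\tau$ is joined to $s$ by an \emph{affected walk}: a walk of length at most $\tau$ whose vertices are all affected by slot $\tau$.

\begin{lemma}\label{lem:barrier}
Suppose every walk from $s$ to $t$ of length at most $2T+2$ visits $z$ and, strictly later, $z'$. If $z$ is not affected in $E_s$ by slot $T$, and $z'$ is not affected in $E_t$ by slot $T$, then the participants $s,t$ do not complete within $T$ slots.
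\end{lemma}
\begin{proof}
Let $W_s$ and $W_t$ be the sets affected by slot $T$ in $E_s$ and $E_t$. Suppose $u\in W_s$ and $u'\in W_t$ are at distance at most two. Concatenate an affected walk from $s$ to $u$, a shortest path from $u$ to $u'$, and a reversed affected walk from $t$ to $u'$. The first part avoids $z$ and the last avoids $z'$. Both required visits therefore lie in the interior of the middle part, which has at most one vertex. This is impossible, so $\dist(W_s,W_t)\ge3$.

We claim that, through slot $T$ of the joint execution, vertices of $W_s$ have their $E_s$ histories, vertices of $W_t$ their $E_t$ histories, and all others their $E_\varnothing$ histories. This holds initially. Suppose it holds before a slot, and consider any $v$. The set $N[v]$ misses one of the two sets, say $W_t$. All its vertices then have their $E_s$ histories, because $E_s$ and $E_\varnothing$ agree outside $W_s$. So $v$ still has its $E_s$ history after the slot, as the claim requires. In particular $t$ has its $E_t$ history and lacks the record of $s$.
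\end{proof}

Say that a set $F$ \emph{hits} $H$ if $|F\cap H|=1$. By~\cite{ABLP}, in the form stated in~\cite[Lemma~3.1]{New}, for every $r\ge2$ there are $O(r^8)$ nonempty subsets of $[r]$ such that $\Omega(\log^2r)$ sets are needed to hit them all. Taking $r=\floor{q^{1/9}}$ and repeating sets gives the following.

\begin{lemma}[\cite{ABLP}]\label{lem:ablp}
There are constants $q_0$ and $0<\gamma\le1$ such that for every integer $q\ge q_0$ we have $w:=\floor{\gamma\log^2q}\ge1$, and there are nonempty sets $H_1,\ldots,H_q\subseteq[q]$ with the following property. For any $2w$ subsets of $[q]$, some $H_a$ is hit by none of them.
\end{lemma}

The protocol decides which set is missed. We next arrange that, whatever it decides at each place, two missed sets face each other. We enlarge $q_0$ as needed.

\begin{lemma}\label{lem:girth}
For integers $q\ge q_0$ and $g\ge2$ there is a directed graph $Q$ on $n_Q=q^{4g}$ vertices, with each arc labeled by a pair in $[q]^2$, such that:
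\begin{enumerate}
\item[(i)] with directions ignored, $Q$ is connected, has maximum degree at most $q^3$, and has no cycle of length at most $g$, including loops and parallel edges;
\item[(ii)] for all vertex sets $X,Y$ of size at least $n_Q/2$ and all maps $a:X\to[q]$ and $b:Y\to[q]$, some arc $x\to y$ with $x\in X$ and $y\in Y$ has label $(a(x),b(y))$.
\end{enumerate}
\end{lemma}
\begin{proof}
Make each ordered pair of distinct vertices an arc independently with probability $q^{5/2}/n_Q$, and choose labels uniformly and independently. For fixed $X,Y,a,b$, the number of arcs satisfying (ii) is binomial with mean at least $n_Q\sqrt q/5$. By Chernoff's bound it is below $n_Q\sqrt q/10$ with probability at most $\exp(-n_Q\sqrt q/40)$. There are at most $(q+1)^{2n_Q}$ choices of $X,Y,a,b$. For large $q$, with probability greater than $1/2$, every choice has more than $4n_Q$ suitable arcs.

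The expected number of cycles of length at most $g$ is at most $\sum_{j=2}^g(2q^{5/2})^j\le gq^{3g}\le n_Q$. Call an arc heavy if one of its ends meets at least $q^3/2$ other arcs. The number of other arcs at an end is binomial with mean at most $2q^{5/2}$, so for large $q$ it reaches $q^3/2$ with probability at most $2^{-q^3/2}$. The expected number of heavy arcs is therefore at most $2n_Qq^{5/2}2^{-q^3/2}\le n_Q$. With probability at least $1/2$, short cycles and heavy arcs together number at most $4n_Q$.

Fix an outcome with both properties. Delete the heavy arcs and one arc of each short cycle, which preserves (ii). Join the components in a chain by arbitrarily labeled arcs. This creates no cycle and adds at most two to any degree.
\end{proof}

For an integer $L\ge1$, define the radio network $G(q,g,L)$ as follows. Replace each vertex $x$ of $Q$ by a clique $K_x=\{x\}\times[q]$, and call $(x,1)$ its \emph{terminal}. Replace each arc $x\to y$ with label $(a,b)$ by a path of $L$ new vertices, called its \emph{link}. Join the first vertex of the link to all of $\{x\}\times H_a$, and the last to all of $\{y\}\times H_b$. The network is connected, has maximum degree at most $2q^3$, and has at most $q^{4g+3}L$ vertices. We identify subsets of $K_x$ with subsets of $[q]$.

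\begin{lemma}\label{lem:walk}
Let $x_0,\ldots,x_j$ be a path in $Q$, with directions ignored. Every walk in $G(q,g,L)$ from $K_{x_0}$ to $K_{x_j}$ of length at most $(g-j)L$ crosses all links of this path, in the order and direction of the path.
\end{lemma}
\begin{proof}
Its complete crossings of links form a walk in $Q$ of length at most $g-j$. Cancel immediate reversals until the walk is nonbacktracking. If the result differed from the given path, their union would contain a cycle of length at most $g$. So the path is a subsequence of the crossings.
\end{proof}

\section{Lower bounds for two participants}\label{sec:lower}
The two bounds use the construction differently. The first forces a delay at each of many short links. The second uses one long link, which makes detours slow even when $Q$ is small.

\subsection{Dependence on the degree}
A link vertex could detect a participant by losing a packet sent spontaneously from the far side. We therefore choose links that hear neither side during the relevant slots.

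\begin{theorem}\label{thm:degree}
For all integers $\Delta\ge2$ and $d\ge31$ there is a graph $G$ of maximum degree at most $\Delta$ with $T_2(G,d)=\Omega(d\log^2\Delta)$.
\end{theorem}
\begin{proof}
If $\Delta<2q_0^3$, a path of length $d$ suffices. Otherwise put
\[
 q=\floor{(\Delta/2)^{1/3}},\quad \ell=\floor{(d-7)/24},\quad h=4\ell+1,\quad T=\ell w,\quad g=2T+2+2h,
\]
with $w$ from Lemma~\ref{lem:ablp}. Let $G=G(q,g,1)$ and fix a protocol. Since $T=\Omega(d\log^2\Delta)$, it suffices to find a pair that does not complete in $T$ slots. \emph{Window $i$} consists of slots $(i-1)w+1,\ldots,iw$.

\emph{The execution without participants.} For every vertex $y$ of $Q$ and every $i\in[h]$, choose $b_i(y)$ so that, during window $i$ of $E_\varnothing$, the transmitters in $K_y$ never hit $H_{b_i(y)}$. Let $Y_h$ contain all vertices of $Q$. Given $Y_i$, let $Y_{i-1}$ consist of those $x$ such that, for every $a\in[q]$, some arc $x\to y$ with $y\in Y_i$ has label $(a,b_i(y))$.

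Every $Y_i$ has more than $n_Q/2$ elements. Indeed, suppose this holds for $Y_i$ but not for $Y_{i-1}$. Assign to each $x\notin Y_{i-1}$ a value $a(x)$ for which it has no such arc. This contradicts Lemma~\ref{lem:girth}(ii), applied to the complement of $Y_{i-1}$ and to $Y_i$.

\emph{A slow path from each source.} Fix $x_0\in Y_0$ and let $s$ be its terminal. For $i=1,\ldots,\ell$, given $x_{i-1}\in Y_{i-1}$, use Lemma~\ref{lem:ablp} to choose $a_i$ so that the transmitters in $K_{x_{i-1}}$ never hit $H_{a_i}$ during window $i$ of either $E_s$ or $E_\varnothing$. Then choose an arc $x_{i-1}\to x_i$ with $x_i\in Y_i$ and label $(a_i,b_i(x_i))$. Let $z_i$ be its link vertex. By the girth bound, $x_0,\ldots,x_\ell$ is a path. Call it the \emph{slow path} of $x_0$.

We show by induction that $z_i$ is not affected in $E_s$ by slot $iw$. Suppose it is first affected in slot $\tau$, where $1\le\tau\le iw$. If $i\ge2$, extend an affected walk from $s$ to $z_i$ by one edge into $K_{x_{i-1}}$. By Lemma~\ref{lem:walk} the walk contains $z_{i-1}$, so the induction hypothesis gives $\tau>(i-1)w$. Thus $\tau$ lies in window $i$, as it also does when $i=1$.

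No vertex of $K_{x_i}$ is affected by slot $\tau-1$, since an affected walk to it would contain $z_i$. Hence $K_{x_i}$ acts in slot $\tau$ as it does in $E_\varnothing$. In both executions, the number of transmitting neighbors of $z_i$ in $K_{x_i}$ differs from one, and so does the number in $K_{x_{i-1}}$. Their sum differs from one as well. So $z_i$ receives nothing in either execution and is not affected in slot $\tau$, a contradiction.

\emph{Two slow paths that face each other.} Let $Z\subseteq Y_\ell$ be the set of ends of slow paths. At most $q^{3\ell}$ paths of length $\ell$ end at one vertex, so $|Z|>n_Q/(2q^{3\ell})$. Every vertex of $Y_{i-1}$ has at least $q$ arcs into $Y_i$. Each vertex of $Z$ therefore starts at least $q^{h-\ell}=q^{3\ell+1}$ directed walks of length $h-\ell$, and their ends are distinct by the girth bound. As $|Z|q^{3\ell+1}>n_Q$, two distinct vertices of $Z$ reach a common end.

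We obtain directed walks $x_0,\ldots,x_h$ and $x'_0,\ldots,x'_h$ that extend slow paths and satisfy $x_\ell\ne x'_\ell$ and $x_h=x'_h$. Take the least $j>\ell$ with $x_j=x'_j$. The walk
\[
 x_0,\ldots,x_{j-1},x_j,x'_{j-1},\ldots,x'_0
\]
is nonbacktracking and has length at most $2h\le g$, so it is a path. Let $s,t$ be the terminals of its ends. Each link costs two edges and each clique at most one, giving $\dist(s,t)\le6h+1=24\ell+7\le d$.

By Lemma~\ref{lem:walk}, every walk from $s$ to $t$ of length at most $2T+2$ visits the last link of the first slow path and later the last link of the second. These two vertices are unaffected by slot $T$ in $E_s$ and $E_t$, respectively. Lemma~\ref{lem:barrier} completes the proof.
\end{proof}

\subsection{Dependence on the network size}
With only $n$ vertices available, $g$ is at most about $\log n/\log q$. Entering a link then costs about $\log^2q$ slots, while going around a link of length $d$ costs about $d\log n/\log q$. These balance when $\log q$ is about $(d\log n)^{1/3}$.

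\begin{theorem}\label{thm:size}
For all integers $1\le d<n$ there is an $n$-vertex graph $G$ with
\[
 \Tre_2(G,d)=\Omega\bigl(d+(d\log n)^{2/3}+\log n\bigr).
\]
\end{theorem}
\begin{proof}
\emph{The outer terms.} A path gives the bound $d$. On a clique, record for each vertex the slots among the first $T$ in which it would transmit as a participant that has received nothing. If $2^T<n$, two vertices have the same pattern. When these two participate, they always transmit together and no vertex receives anything. This gives the bound $\log n$.

\emph{Parameters.} Put $\xi=(d\log n)^{1/3}$. By the preceding paragraph we may assume $\xi^2\ge C\max\{d,\log n\}$ for a large constant $C$. Then $\xi\ge\sqrt C$, and $\xi^3=d\log n$ gives $d\ge C\xi$ and $\log n\ge C\xi$. Set
\[
 q=\floor{2^{\xi/100}},\qquad L=d-3,\qquad g=\ceil{(2w+2)/L}+1,
\]
with $w$ from Lemma~\ref{lem:ablp}. For large $C$ we have $q\ge q_0$, $L\ge d/2\ge2$, and $\Omega(\xi^2)\le w\le\xi^2$. Hence $g\le10\xi^2/d$ and
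\[
 (4g+3)\log q\le\frac{43\xi^2}{d}\cdot\frac{\xi}{100}=0.43\log n.
\]
Also $L\le\xi^2\le\log^2n$. So $G(q,g,L)$ has at most $n^{0.43}\log^2n\le n$ vertices. Attach leaves to one terminal to obtain a graph $G$ with exactly $n$ vertices. Lemma~\ref{lem:walk} remains valid.

\emph{A link neglected at both ends.} Fix a reactive protocol. For each vertex $x$ of $Q$, run it with the terminal of $x$ as the only participant. Choose $a(x)$ so that the transmitters in $K_x$ never hit $H_{a(x)}$ in the first $w$ slots. Lemma~\ref{lem:girth}(ii) gives an arc $x\to y$ with label $(a(x),a(y))$. Let $s,t$ be the terminals of $x,y$, and let $z,z'$ be the first and last vertices of the link. Then $\dist(s,t)\le L+3=d$.

Suppose $z$ is first affected in $E_s$ in slot $\tau\le w$. Its successor on the link is not affected by slot $\tau-1$. Otherwise an affected walk avoiding $z$ would reach that successor through $K_y$, contrary to Lemma~\ref{lem:walk}. Since the protocol is reactive, $E_\varnothing$ has no transmissions, so the successor listens in slot $\tau$. Among the other neighbors of $z$, the number of transmitters differs from one by the choice of $a(x)$. Thus $z$ receives nothing, as in $E_\varnothing$, a contradiction.

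Symmetrically, $z'$ is not affected in $E_t$ by slot $w$. Since $(g-1)L\ge2w+2$, Lemmas~\ref{lem:walk} and~\ref{lem:barrier} give $\Tre_2(G,d)>w=\Omega(\xi^2)$.
\end{proof}

\begin{corollary}
The bound of Theorem~\ref{thm:degree} holds for randomized protocols that meet their deadline, for each pair, with probability at least $1-1/n$. The bound of Theorem~\ref{thm:size} holds for reactive protocols of this kind.
\end{corollary}
\begin{proof}
Three consecutive independent runs fail for a given pair with probability at most $n^{-3}$. Some choice of the coins therefore succeeds for all pairs with empty payloads. Fixing it gives a deterministic protocol, which is reactive if the original is. Both proofs use only empty payloads.
\end{proof}

\section{A matching reactive protocol}\label{sec:upper}
Fix $k\ge2$. Each vertex will have a nearby home at which it can collect messages. It then suffices that one participant announces itself to the homes of all the others. We first prepare an announcement for each possible source, and then show how to make one announcement succeed when several run together.

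\subsection{Homes and single-source schedules}
\begin{definition}
An \emph{$(m,R)$-home system} gives each vertex $v$ a class $c(v)\in[m]$ and a home vertex within distance $R-d$ of $v$, so that vertices of the same class at distance at most $2d$ have the same home.
\end{definition}

\begin{lemma}\label{lem:homes}
A graph of maximum degree at most $\Delta$, where $\Delta\ge2$, has a $(\Delta^{2d+1},d)$-home system. For every integer $\alpha\ge1$, an $n$-vertex graph has a $(\ceil{n^{1/\alpha}\ln n}+1,\,2\alpha d)$-home system.
\end{lemma}
\begin{proof}
For the first statement, color $G^{2d}$ greedily and let every vertex be its own home.

For the second, form one class per pass. At the start of a pass, let $W$ be the set of unassigned vertices. While $W$ is nonempty, choose $v\in W$ and put $B_i=\{u\in W:\dist_G(u,v)\le2di\}$. Since $|B_0|=1$ and $|B_\alpha|\le n$, some $i<\alpha$ has $|B_{i+1}|\le n^{1/\alpha}|B_i|$. Give the vertices of $B_i$ the current class and the home $v$, and remove $B_{i+1}$ from $W$. Vertices assigned later in the pass are more than $2d$ away from $B_i$. Each pass assigns at least an $n^{-1/\alpha}$ fraction of the unassigned vertices, so the stated number of passes suffices.
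\end{proof}

Fix an $(m,R)$-home system, and put
\[
 \nu=mR+2,\qquad\lambda=\ceil{\log\nu}+1,\qquad\mu=\ceil{\log\min\{\nu,\Delta\}}+1.
\]
The vertices within distance $d$ of a vertex $s$ have at most $m$ distinct homes, all within distance $R$ of $s$. Let $U_s$ consist of one shortest path from $s$ to each of these homes, together with one neighbor of $s$. Then $|U_s|\le\nu$. \emph{Layer $i$} of $U_s$ consists of its vertices at distance $i$ from $s$. For $v$ in layer $i\ge1$, let $P(v)$ be its set of neighbors in layer $i-1$. Let $P(s)$ be layer $1$. All these sets are nonempty; their dependence on $s$ is left implicit.

A set $F\subseteq U_s$ \emph{isolates at $v$} if $F\cap N[v]$ is a single vertex of $P(v)$. For $a\in\{0,1,2\}$ and $0\le j<\mu$, an \emph{$(a,j)$-sample} of $I\subseteq U_s$ retains each vertex of $I$ in a layer congruent to $a$ modulo $3$ independently with probability $2^{-j}$, and discards the rest.

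If $x=|I\cap P(v)|\ge1$, then one of these $3\mu$ samples isolates at $v$ with probability at least $1/6$. To see this, take the residue of the layer containing $P(v)$, which excludes the rest of $N[v]$, and take $j=\ceil{\log x}$. The probability is
\begin{equation}\label{eq:sample}
 x2^{-j}(1-2^{-j})^{x-1}\ge\frac1{2e}>\frac16.
\end{equation}

The next lemma is essentially the schedule of~\cite{GPX}. We include a proof because we need every parent to lie in the preceding layer.

\begin{lemma}\label{lem:plan}
There is $T_0=O(\min\{R+\lambda^2,(R+\lambda)\mu\})$ with the following property. For each $s$ there are sets $X^s_1,\ldots,X^s_{T_0}\subseteq U_s$, and for each $v\in U_s\setminus\{s\}$ a parent $p(v)\in P(v)$ and a time $\theta(v)\in[T_0]$, such that, with $\theta(s)=0$,
\begin{equation}\label{eq:plan}
 X^s_{\theta(v)}\cap N[v]=\{p(v)\},\qquad\theta(p(v))<\theta(v).
\end{equation}
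\end{lemma}
\begin{proof}
\emph{Ranks.} Build an auxiliary tree from the deepest layer upward. The weight of a vertex is the size of its subtree. To attach layer $i+1$, repeatedly select a vertex of layer $i$ whose unattached neighbors in layer $i+1$ have the largest total weight, and attach them all to it. The rank of a vertex is the integer part of the logarithm of its weight, and lies in $\{0,\ldots,\lambda-1\}$. A child, and the edge above it, is \emph{fast} if it has the rank of its tree parent.

Let distinct vertices $u,u'$ of one layer and one rank $r$ have fast children $v,v'$. Then $u$ is not adjacent to $v'$. Suppose it were. If $u$ was selected first, it would have taken $v'$. If $u'$ was selected first, then $u$ offered weight at least $2^{r+1}$ at that time, so $u'$ would have rank above $r$.

\emph{A random execution.} Initially only $s$ is informed, and only informed vertices transmit. Another vertex $v$ becomes informed when the transmitter set first isolates at $v$. This defines $\theta(v)$ and $p(v)$ and ensures~\eqref{eq:plan}.

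In the $x$th odd slot, an informed vertex of layer $i$ and rank $r$ transmits if it has a fast child and $x\equiv i+3r\pmod{3\lambda}$. Any other transmitter in that child's closed neighborhood would have the same layer and rank, which was just excluded. So a run of $e$ fast edges is crossed within $O(\lambda+e)$ slots after its top is informed.

Group the even slots into phases of $3\mu$, with one slot for each pair $(a,j)$. In that slot, a fresh $(a,j)$-sample of the vertices informed before the phase transmits. By~\eqref{eq:sample}, each phase that starts after the top of a tree edge is informed leaves its bottom informed with conditional probability at least $1/6$.

\emph{Completion.} Fix $v$ and follow its tree path from $s$. By Chernoff's bound, the total number of phases spent waiting at any $e$ prescribed edges is $O(e+\lambda)$, except with probability $2^{-\lambda}<1/\nu$. Prescribing all edges gives $O((R+\lambda)\mu)$ slots. Alternatively, the rank drops along every edge that is not fast, so there are fewer than $\lambda$ such edges and at most $\lambda$ fast runs. This gives $O(R+\lambda^2)$ slots, since $\mu\le\lambda$. Use the smaller estimate, take a union bound over $v$, and fix the transmitter sets of a successful execution.
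\end{proof}

\subsection{Words and routing}
Given binary words $\omega_1,\ldots,\omega_m$ of a common length, a \emph{prescription} assigns bits to at most $2k$ of the indices in $[m]$. Position $i$ \emph{meets} it if $\omega_c(i)$ equals the assigned bit for each of these indices $c$.

\begin{lemma}\label{lem:words}
There is a constant $C_k$ such that, for all $m$ and $M\ge C_k\log(2m+1)$, there are $m$ words of length $M$ for which every prescription is met by at least $4^{-k}M/2$ positions. For the fixed home system one can choose $M=O(\lambda\mu)$, such words, and sets $F^s_1,\ldots,F^s_M\subseteq U_s$ for every $s$, so that for each $v\in U_s$ and each prescription, some position $i$ meets the prescription and $F^s_i$ isolates at $v$.
\end{lemma}
\begin{proof}
For uniformly random words, a prescription is met too rarely with probability at most $\exp(-4^{-k}M/8)$. There are at most $(2m+1)^{2k}$ prescriptions, which proves the first statement.

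Now fix the words and one vertex $s$. Let the $F_i^s$ be independent samples of $U_s$, each with a uniformly random pair $(a,j)$. By~\eqref{eq:sample}, a given vertex and prescription fail with probability at most $\exp(-4^{-k}M/(36\mu))$. There are at most $\nu(2m+1)^{2k}=2^{O(\lambda)}$ such pairs, so $M=O(\lambda\mu)$ suffices. Choose the sets separately for each $s$.
\end{proof}

\begin{lemma}\label{lem:route}
Let $G^d$ have a proper coloring with $m'$ colors. Suppose each participant owns at most one message, stored at a vertex that knows its owner and a destination within distance $R$. All messages can be delivered in $O(R+\log m')$ slots, with only vertices holding a message transmitting.
\end{lemma}
\begin{proof}
Give the colors words of length $O(\log m')$ from the first part of Lemma~\ref{lem:words}, repeated periodically. Each message carries a shortest route to its destination. The route vertices that hold it transmit whenever its owner's word shows $1$. A shortest path has no chords, so these vertices form a prefix of the route, and the next vertex is adjacent to exactly one of them. The message therefore advances whenever its owner's word shows $1$ and those of the other participants show $0$. Participants have distinct colors, so this happens in a constant fraction of every period.
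\end{proof}

\subsection{Separating interfering announcements}
Suppose some participants, with distinct classes, are \emph{candidates}. We describe an \emph{epoch} of four stages and $3T_0+3M$ slots. At its start, each candidate \emph{serves} itself and no other vertex serves it. The rules below run simultaneously for all candidates $s$. A vertex asked to transmit by several rules sends all the requested messages in one packet, and a vertex asked by none listens.

\begin{enumerate}
\item \emph{Spread.} In slot $\tau\in[T_0]$, the vertices of $X^s_\tau$ that serve $s$ transmit its identifier. A vertex of $U_s$ that receives this identifier starts to serve $s$.
\item \emph{Repair.} In slot $i\in[M]$, if $\omega_{c(s)}(i)=1$, the vertices of $F^s_i$ that serve $s$ transmit its identifier, with the same effect. Let $V_s$ be the set serving $s$ after this stage. It stays fixed for the rest of the epoch.
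\item \emph{Probe.} Each position $i\in[M]$ has two slots. If $\omega_{c(s)}(i)=1$, the vertices of $F^s_i\cap V_s$ transmit the identifier of $s$ in both. Otherwise all of $V_s$ transmits it in the second slot only.
\end{enumerate}

Before the last stage, each $v\in V_s$ evaluates the probe. It calls position $i$ \emph{visible} if $\omega_{c(s)}(i)=1$ and it received a packet in the first slot. A visible position is \emph{disturbed} if it did not receive the same packet in the second slot. A set $\Gamma\subseteq[m]\setminus\{c(s)\}$ of fewer than $k$ classes is \emph{consistent} if the disturbed positions are exactly the visible positions $i$ with $\omega_c(i)=0$ for some $c\in\Gamma$. The vertex is \emph{clean} for $s$ if $\varnothing$ is the only consistent set. It becomes \emph{alarmed} for $s$ if every consistent set contains a class smaller than $c(s)$.

Group the vertices of $U_s\setminus\{s\}$ by the pair $(p(v),\theta(v))$, and fix one \emph{delegate} in each group.

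\begin{enumerate}
\item[4.] \emph{Report.} Each $\tau=T_0,\ldots,1$, in this order, has two slots, used by the vertices $v\in V_s$ with $\theta(v)=\tau$. In the first, the delegates among them transmit $(s,\mathrm{calm})$. In the second, the alarmed ones transmit $(s,\mathrm{alarm})$ and the remaining delegates repeat $(s,\mathrm{calm})$. A clean vertex becomes alarmed if its receptions in the two slots differ.
\end{enumerate}

Candidate $s$ \emph{retires} if it ends the epoch alarmed for itself. It \emph{succeeds} if $V_s=U_s$.

\begin{lemma}\label{lem:epoch}
In every epoch, the candidate of smallest class does not retire, and the candidate of largest class succeeds or retires.
\end{lemma}
\begin{proof}
For a candidate $s$ and $v\in U_s$, let $\Gamma(v)$ be the set of classes of the other candidates $t$ with $N[v]\cap V_t\ne\varnothing$.

\emph{The true set is consistent.} Let $i$ be visible at $v\in V_s$. If $\omega_c(i)=1$ for all $c\in\Gamma(v)$, every vertex of $N[v]$ acts identically in the two slots, so $i$ is undisturbed. Otherwise some vertex of $N[v]$ transmits in the second slot an identifier that nobody transmits in the first. Then $v$ receives nothing or a different packet, so $i$ is disturbed. Hence $\Gamma(v)$ is consistent. In particular, a clean vertex has $\Gamma(v)=\varnothing$.

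\emph{The smallest class.} If $s$ has the smallest class, consistency of $\Gamma(v)$ shows that the probe alarms no vertex for $s$. The closed neighborhood of a clean vertex transmits only on behalf of $s$. As long as no vertex is alarmed for $s$, these transmissions are identical in the two slots of each report pair. So no vertex ever becomes alarmed for $s$.

\emph{The first layer of contact.} Now let $s$ have the largest class. Let $j$ be the first layer containing a vertex $v^*$ with $\Gamma(v^*)\ne\varnothing$, or $j=\infty$ if there is none. No transmission for another candidate occurs in the closed neighborhood of a vertex in a layer before $j$. By~\eqref{eq:plan} and induction on layers, each such vertex $v$ serves $s$ by slot $\theta(v)$ of the spread. If $j=\infty$, then $s$ succeeds.

Otherwise consider $v$ in layer $\max\{j,1\}$. All of $P(v)$ serves $s$ when the repair begins. Prescribe $1$ for $c(s)$ and $0$ for the classes of the other candidates. Lemma~\ref{lem:words} gives a repair slot in which $v$ receives the identifier of $s$. Consequently every $v$ in layers $0,\ldots,j$ satisfies $\{v\}\cup P(v)\subseteq V_s$.

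\emph{Detection.} Let $v$ lie in a layer before $j$, and let $\Gamma\subseteq[m]\setminus\{c(s)\}$ be nonempty with $|\Gamma|<k$. Prescribe $1$ for $c(s)$ and $0$ on $\Gamma$. The position given by Lemma~\ref{lem:words} is visible at $v$ and undisturbed, so $\Gamma$ is inconsistent. Thus $v$ is clean.

Next let $\Gamma$ be any set of fewer than $k$ classes larger than $c(s)$, possibly empty. It is disjoint from $\Gamma(v^*)$, whose classes are smaller than $c(s)$. Prescribe $1$ on $\Gamma\cup\{c(s)\}$ and $0$ on $\Gamma(v^*)$. The position given by Lemma~\ref{lem:words} for $v^*$ is visible, because the candidates represented in $\Gamma(v^*)$ are silent in its first slot. It is disturbed because $\Gamma(v^*)\ne\varnothing$. So $\Gamma$ is inconsistent at $v^*$, and $v^*$ becomes alarmed.

\emph{Return to the source.} Suppose $v$ lies in one of the layers $1,\ldots,j$ and is alarmed before the report pair $\tau=\theta(v)$. Its parent $u$ is clean, and it listens in this pair because $\theta(u)<\tau$. Since $u\in X^s_\tau$, equation~\eqref{eq:plan} shows that every neighbor $y\in U_s$ of $u$ with $\theta(y)=\tau$ has parent $u$. These neighbors form one group. They lie in the layer of $v$ and hence in $V_s$. So $u$ receives $(s,\mathrm{calm})$ from their delegate in the first slot. In the second, $v$ transmits $(s,\mathrm{alarm})$, and $u$ receives either that or nothing. Thus $u$ is alarmed before its own report pair, if it has one. Starting at $v^*$ and following parents shows that $s$ retires.
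\end{proof}

\subsection{Completion bounds}
\begin{theorem}\label{thm:upper}
Fix $k\ge2$. If $G$ has an $(m,R)$-home system and $G^d$ has a proper coloring with $m'$ colors, then
\[
 \Tre_k(G,d)=O\bigl(\min\{R+\lambda^2,(R+\lambda)\mu\}+\log m'\bigr).
\]
\end{theorem}
\begin{proof}
Using Lemma~\ref{lem:route}, each participant sends its identifier to its home. Each home returns the list of these identifiers to each sender, in a message owned by that sender. A participant becomes a candidate if its identifier is the least on its list. There is at least one candidate. Candidates have distinct homes and are within distance $d$, so they have distinct classes.

Run $k$ epochs, dropping retired candidates after each. By Lemma~\ref{lem:epoch}, some candidate always remains, and every epoch without a success retires one. At most $k-1$ can retire, so some candidate $s^*$ succeeds in some epoch. The set $U_{s^*}$ contains every participant's home.

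Each home now sends its participants the list of all candidates it has served. Every participant routes its record to each candidate on that list, in at most $k$ applications of Lemma~\ref{lem:route}. Then $s^*$ holds all records. In $k$ further applications, every participant sends all records it holds to each participant whose record it holds. This completes the exchange.

All steps have fixed lengths on the common clock, and a nonparticipant transmits only after receiving a packet. The total is $O(T_0+M+R+\log m')$, and $M=O(\lambda\mu)$ is within both terms of the minimum.
\end{proof}

\begin{theorem}\label{thm:main}
Fix $k\ge2$.
\begin{enumerate}
\item[(a)] For $\Delta\ge2$ and $d\ge31$, the maxima of $T_k(G,d)$ and of $\Tre_k(G,d)$ over graphs of maximum degree at most $\Delta$ are both $\Theta(d\log^2\Delta)$.
\item[(b)] For $1\le d<n$, the maximum of $\Tre_k(G,d)$ over $n$-vertex graphs is $\Theta(d+(d\log n)^{2/3}+\log n)$.
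\end{enumerate}
\end{theorem}
\begin{proof}
The lower bounds are Theorems~\ref{thm:degree} and~\ref{thm:size}. For (a), apply Theorem~\ref{thm:upper} to the first system of Lemma~\ref{lem:homes}, with $m'=m$. Here $R=d$, $\lambda=O(d\log\Delta)$ and $\mu=O(\log\Delta)$.

For (b), use the second system with $m'=n$. Then $R=2\alpha d$ and $\lambda=O(1+(\log n)/\alpha+\log\log n+\log R)$, so the time is
\[
 O\bigl(\alpha d+(\log n)^2/\alpha^2+\log n\bigr).
\]
Take $\alpha=\ceil{(\log^2n/d)^{1/3}}$.
\end{proof}

Budgets of the form $Ad+B$ are the input to the diameter-guessing reduction of~\cite{Xin}. Part (b) determines which such budgets a reactive protocol can have.

\begin{corollary}
Fix $k\ge2$, let $n$ be sufficiently large, and let $1\le A\le\sqrt{\log n}$. Every $n$-vertex graph satisfies $\Tre_k(G,d)=O(Ad+\log^2n/A^2)$ for $1\le d<n$. Conversely, if $\Tre_k(G,d)\le Ad+B$ for all such $G$ and $d$, then $B=\Omega(\log^2n/A^2)$.
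\end{corollary}
\begin{proof}
We have $(d\log n)^{2/3}=(Ad)^{2/3}(\log^2n/A^2)^{1/3}\le Ad+\log^2n/A^2$ and $\log n\le\log^2n/A^2$, which gives the upper bound. For the converse, let $\beta\le1$ be the constant in Theorem~\ref{thm:size} and take $d=\floor{(\beta/(2A))^3\log^2n}$. For large $n$ we have $1\le d<n$. Then $Ad+B\ge\beta(d\log n)^{2/3}\ge2Ad$, so $B\ge Ad=\Omega(\log^2n/A^2)$.
\end{proof}

\section{Conclusion}
For a fixed number of participants, the coefficient $\Delta^2$ in the known-topology bound of~\cite{Xin} can be lowered to $O(\log^2\Delta)$. No coloring, advice or spontaneous activity lowers it further in a bound depending only on $\Delta$ and $d$. The strongest conditional cluster bound of that paper becomes $O(d+\log^2n)$ for fixed $k$. It holds on every graph, and its additive term is optimal for reactive protocols on general graphs.

Two questions remain. We have not optimized the dependence of the upper bounds on $k$. We also do not know whether the term $(d\log n)^{2/3}$ is necessary when spontaneous transmissions are allowed. The proof of Theorem~\ref{thm:size} does not extend to that setting, because the interior of a long link could supply a test signal for a participant to jam.

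\end{document}
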